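\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A Short Proof of Finite-time Disturbance Rejection for Fully Actuated Nonlinear Systems using an Experience-Replay based Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A disturbance produced by an unknown linear exosystem with imaginary eigenvalues can be estimated from stored state measurements. Li, Vahidi-Moghaddam, Modares and Sun combined such an observer with an integral terminal sliding mode controller. Their main theorem, stated for an idealized experience-replay law and sufficiently rich stored data, asserts that the tracking error vanishes in finite time. This paper gives a short, self-contained proof for the same observer, adaptive law and controller. A quadratic function shows that the estimation error decays, and a piecewise linear function then falls to zero at no less than unit speed. No finite-time stability theorem, comparison of decay rates, or cited result on the sliding motion is needed. Any continuous switching gain with a positive lower bound is allowed, and the disturbance may grow polynomially. Like the original argument, the proof requires the plant to be able to realize the commanded input, as every fully actuated plant can. The original statement omits this condition, and an example shows that it is false without it.
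\end{abstract}

\section{Introduction}
Persistent disturbances are rarely measured, but they can often be described by a linear exosystem whose matrix is unknown. Stable filtering turns such a disturbance into a linear regression in measured signals, up to a decaying transient \cite{nikiforov}. The regression can then be learned online. In \cite{hehuang}, for example, trigonometric disturbances are estimated asymptotically, and exponentially under persistent excitation. Concurrent learning, also called experience replay, replaces persistent excitation by a rank condition on stored data \cite{chowdhary,modares}. Its integral version needs no state derivatives \cite{parikh}.

Sliding mode control can turn an asymptotic estimate into exact tracking. A surface containing the integral of the sign of the tracking error gives finite-time convergence \cite{chiu}. When a disturbance observer is present, the switching gain only has to exceed the estimation error \cite{yang}. In \cite{li}, these ideas are combined with experience replay. The main result there, \cite[Theorem 3]{li}, is finite-time convergence of the tracking error, and it rests on exponential convergence of the observer \cite[Theorem 2]{li}.

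The argument in \cite{li} is the only one we know for this result. It begins with two filtering lemmas and a Lyapunov estimate in which the filter transient is neglected. It then compares the decay rates of the gain and of the estimation error, applies the finite-time criterion of \cite{bhat} to reach the sliding surface, and cites earlier work, including \cite{chiu}, for the motion on that surface.

In this paper, both theorems are derived directly from the closed-loop equations by two inequalities,
\[
\dot V\le-\mu V,\qquad \dot L\le-1\ \text{ while } L>0 .
\]
The main simplification is the choice of $L$, which measures the integrator state and the sliding variable rather than the tracking error. It covers reaching and sliding together, and it asks nothing of the observer except that its error become small. The function $V$ is that of \cite{parikh,li} with one more square, which accounts for the transient exactly. Adding such a square is a standard device of adaptive control \cite{kkk}, and sums of absolute values are classical Lyapunov functions for relay systems \cite{utkin}.

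One hypothesis that is used but not stated in \cite{li} is made explicit as Assumption \ref{a4}. It holds for every fully actuated plant, and Section V shows that it cannot be omitted. As in \cite{li}, the theorems concern the idealized form of the replay law, whose implementation is discussed in Remark \ref{rdata}.

Notations: $\|\cdot\|$ is the Euclidean norm, $A^{+}$ is the Moore--Penrose inverse of $A$, and $\otimes$ is the Kronecker product. The vector $A_{vec}$ lists the columns of $A$, so that $(y^{T}\otimes D)A_{vec}=DAy$. The function $\sign$ acts componentwise. The letter $C$ denotes constants that may depend on the initial data, but not on time.

\section{A filtered form for the system and the disturbance dynamics}
The plant and the exosystem are
\begin{equation}\label{plant}
\dot x=f(x)+g(x)u+D\varepsilon_T,\qquad \dot\varepsilon_T=S\varepsilon_T,
\end{equation}
where $x\in\mathbb R^{n}$ is measured, $u\in\mathbb R^{m}$ is the input, and $\varepsilon_T\in\mathbb R^{d}$ is the disturbance. The functions $f,g$ and the constant matrix $D$ are known, and $S$ is unknown.

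\begin{assump}\label{a1}
The functions $f$ and $g$ are locally Lipschitz, and $g(x)$ has full column rank for every $x$.
\end{assump}

\begin{assump}\label{a2}
Every eigenvalue of $S$ has zero real part.
\end{assump}

Fix $a>0$ and define the measured signal $\bar\varepsilon=x-\chi$, where
\begin{equation}\label{filter}
\dot\chi=f(x)+g(x)u+a(x-\chi),\qquad \chi(0)=x(0).
\end{equation}
Subtracting (\ref{filter}) from (\ref{plant}) gives $\dot{\bar\varepsilon}=-a\bar\varepsilon+D\varepsilon_T$. Hence, whatever the input,
\begin{equation}\label{eps}
\bar\varepsilon=D\varepsilon,\quad\text{where}\quad
\dot\varepsilon=-a\varepsilon+\varepsilon_T,\quad \varepsilon(0)=0 .
\end{equation}
By Assumption \ref{a2}, the norm of $\varepsilon_T$, and therefore that of $\varepsilon$, is at most $C(1+t)^{d-1}$.

\begin{remark}
The signal $\chi$ is the combination $\phi^{*}h+al+\rho$ of the three filters in \cite[Eq.~(6)]{li}, as one sees by adding their equations. Thus $\bar\varepsilon$ is the same signal as there. The further assumptions of \cite{li} that $f(0)=0$ and that the plant is stabilizable will not be used.
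\end{remark}

\section{The experience-replay based observer and its convergence}
Let $F=D^{+}$. The observer of \cite[Eqs.~(24), (25)]{li} is
\begin{equation}\label{obs}
\begin{aligned}
\hat\varepsilon_T&=(\hat S+aI)F\bar\varepsilon+e^{-at}\hat\varepsilon_T(0),\\
\dot{\hat\varepsilon}&=-a\hat\varepsilon+\hat\varepsilon_T,\qquad
\tilde e=\bar\varepsilon-D\hat\varepsilon,
\end{aligned}
\end{equation}
with arbitrary initial values. Its regressor, and the integral of that regressor over a window of length $\Delta t>0$, are
\[
W=(F\bar\varepsilon)^{T}\otimes D,\qquad
Y(t)=\int_{t-\Delta t}^{t}W(s)\,ds .
\]
At time $t$ the history stack holds $N$ matrices $Y_i$. Each is either zero or $Y(t_i)$ with $\Delta t\le t_i\le t$, and the selection may vary measurably with $t$. Put
\[
M(t)=\sum_{i=1}^{N}Y_i^{T}Y_i,\qquad \theta=(S-\hat S)_{vec}.
\]
The adaptive law \cite[Eq.~(41)]{li} is
\begin{equation}\label{law}
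\dot{\hat S}_{vec}=\Gamma W^{T}\tilde e+\kappa\Gamma M\theta,
\end{equation}
where $\kappa>0$ and $\Gamma$ is symmetric positive definite.

\begin{assump}\label{a3}
There are $\omega,T>0$ such that $\lambda_{\min}(M(t))\ge\omega$ for all $t>T$.
\end{assump}

The first result is \cite[Theorem 2]{li}.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a3} hold. Along every solution of (\ref{plant})--(\ref{law}) on $[0,\infty)$, the errors $S-\hat S$ and $\varepsilon_T-\hat\varepsilon_T$ tend to zero exponentially.
\end{theorem}

\begin{IEEEproof}
Each $Y_i$ has the form $y_i^{T}\otimes D$. Thus $Dz=0$ implies $M(z\otimes z)=0$, and so $z=0$ by Assumption \ref{a3}. Hence $FD=I$ and $F\bar\varepsilon=\varepsilon$.

By (\ref{plant}) and (\ref{eps}), the signal $q=\varepsilon_T-(S+aI)\varepsilon$ satisfies $\dot q=-aq$. Comparing with (\ref{obs}), we obtain
\begin{equation}\label{delta}
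\delta:=D(\varepsilon_T-\hat\varepsilon_T)=W\theta+r,\qquad r=e^{-at}\delta(0).
\end{equation}
The errors therefore obey the homogeneous linear system
\begin{equation}\label{err}
\begin{aligned}
\dot{\tilde e}&=-a\tilde e+W\theta+r,\qquad \dot r=-ar,\\
\dot\theta&=-\Gamma W^{T}\tilde e-\kappa\Gamma M\theta .
\end{aligned}
\end{equation}
Take
\[
V=\|\tilde e\|^{2}+\|r/a\|^{2}+\theta^{T}\Gamma^{-1}\theta .
\]
In $\dot V$ the terms containing $W$ cancel. Since $2\tilde e^{T}r\le a\|\tilde e\|^{2}+a\|r/a\|^{2}$,
\begin{equation}\label{vdot}
\dot V\le-a\|\tilde e\|^{2}-a\|r/a\|^{2}-2\kappa\theta^{T}M\theta\le0 .
\end{equation}
For $t>T$ this gives $\dot V\le-\mu V$, where $\mu=\min\{a,2\kappa\omega\lambda_{\min}(\Gamma)\}$. Thus $\|\theta\|\le Ce^{-\mu t/2}$, and (\ref{delta}) yields $\|\delta\|\le C(1+t)^{d-1}e^{-\mu t/2}$. Finally, $\varepsilon_T-\hat\varepsilon_T=F\delta$.
\end{IEEEproof}

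\begin{remark}\label{rdata}
Theorems 2 and 3 of \cite{li} are stated for (\ref{law}), which contains the unknown $\theta$. The data-based formula \cite[Eq.~(35)]{li} agrees with (\ref{law}) only up to the filter transient, and we make no claim about it. A small change of the stored data makes (\ref{law}) exactly computable. When $FD=I$, one has $\dot{\bar\varepsilon}=WS_{vec}+Dq$, so
\[
R(t):=\bar\varepsilon(t)-\bar\varepsilon(t-\Delta t)=Y(t)S_{vec}+e^{-at}c
\]
for a constant vector $c$. For $t_i\ge2\Delta t$, store
\begin{align*}
Y_i&=Y(t_i)-e^{-a\Delta t}Y(t_i-\Delta t),\\
R_i&=R(t_i)-e^{-a\Delta t}R(t_i-\Delta t).
\end{align*}
Then $R_i=Y_iS_{vec}$ and $M\theta=\sum_iY_i^{T}(R_i-Y_i\hat S_{vec})$. These $Y_i$ still have the form $y_i^{T}\otimes D$, so our proofs apply unchanged if the new stack satisfies Assumption \ref{a3}.
\end{remark}

\section{The finite-time control law and its analysis}
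Let $x_d$ be a continuously differentiable reference, and set
\begin{equation}\label{surf}
e_x=x-x_d,\quad e_I=\int_0^t\sign(e_x)\,ds,\quad \sigma=e_x+e_I .
\end{equation}
The controller \cite[Eq.~(47)]{li} is $u=g^{+}(x)v$, where
\begin{equation}\label{ctrl}
v=-f(x)+\dot x_d-D\hat\varepsilon_T-\sign(e_x)-k(t)\sign(\sigma).
\end{equation}
We allow any continuous gain with $k(t)\ge k_0>0$. This includes the gain $k_0+k_1\|\bar\varepsilon\|e^{-\lambda_1t}$ of \cite{li}, for all $k_1\ge0$ and all $\lambda_1$.

Solutions are locally absolutely continuous and satisfy the equations almost everywhere. As usual, $\sign(0)$ may take any value in $[-1,1]$, and the same value of $\sign(e_x)$ enters (\ref{surf}) and (\ref{ctrl}). This class contains all Filippov solutions. By the standard theory of differential inclusions, solutions exist locally and can be continued as long as they stay bounded \cite{filippov}. We always take them maximally continued.

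\begin{assump}\label{a4}
Along the solution considered, $v$ lies in the range of $g(x)$ almost everywhere, that is, $g(x)u=v$.
\end{assump}

\begin{remark}
Assumption \ref{a4} is automatic when $m=n$. In general, (\ref{plant}), (\ref{surf}) and (\ref{ctrl}) give
\begin{equation}\label{sig}
\dot\sigma=\delta-k(t)\sign(\sigma)+\bigl(g(x)u-v\bigr).
\end{equation}
The proof in \cite{li} starts from its Eq.~(51), in which the last term of (\ref{sig}) is absent. Assumption \ref{a4} says precisely that this term is zero.
\end{remark}

The following is the main result, \cite[Theorem 3]{li}, with that hypothesis made explicit.

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a4} hold, and let $k$ be continuous with $k(t)\ge k_0>0$. For any initial data, a solution of the closed loop (\ref{plant})--(\ref{law}), (\ref{surf}), (\ref{ctrl}) is defined on $[0,\infty)$, and $e_x$ is identically zero after a finite time.
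\end{theorem}

\begin{IEEEproof}
Inequality (\ref{vdot}) holds as long as the solution exists, so $\hat S$, $\hat\varepsilon$ and $\delta$ are bounded on bounded intervals. By (\ref{surf}) and (\ref{sig}), so are $e_I$, $\sigma$, $x=x_d+\sigma-e_I$ and $\chi=x-\bar\varepsilon$. The solution is therefore global. By Theorem \ref{t1} there is a time $\tau$ after which $\|\delta\|\le k_0/2$.

Fix a coordinate $j$ and take
\begin{equation}\label{L}
L_j=|e_{I,j}|+\frac{4}{k_0}\,|\sigma_j| .
\end{equation}
Both terms are locally absolutely continuous. At almost every $t>\tau$ they are differentiable, the closed-loop equations hold, and one of the following cases occurs.
\begin{itemize}
\item If $\sigma_j\ne0$, then $|\dot e_{I,j}|\le1$ and (\ref{sig}) give
\[
\dot L_j\le1+\frac{4}{k_0}\Bigl(\frac{k_0}{2}-k_0\Bigr)=-1 .
\]
\item If $\sigma_j=0$ and $L_j>0$, then $|\sigma_j|$ is at a minimum and has derivative zero. Also $e_{x,j}=-e_{I,j}\ne0$, so
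\[
\dot L_j=\sign(e_{I,j})\sign(e_{x,j})=-1 .
\]
\item If $L_j=0$, then $L_j$ is at a minimum and $\dot L_j=0$.
\end{itemize}
Hence $L_j(t)=0$ for all $t\ge\tau+L_j(\tau)$. Consequently $e_x=\sigma-e_I=0$ for all $t\ge\tau+\max_jL_j(\tau)$.
\end{IEEEproof}

\begin{remark}
In \cite[Eq.~(54)]{li} the gain is required to dominate $\|W\theta\|$ as soon as the stack is rich. This cannot hold for all initial estimates, because that gain does not depend on them, while solutions of (\ref{err}) can be scaled at will. Waiting until $\tau$ removes the need for this comparison, and for any knowledge of the observer's rate.
\end{remark}

\begin{remark}
If $\limsup_{t\to\infty}k(t)<1$, as for the gain of \cite{li} with $k_0<1$, even (\ref{L}) can be dispensed with. Wherever $e_{x,j}\ne0$,
\[
\frac{d}{dt}|e_{x,j}|\le-1+k(t)+\|\delta\| ,
\]
and the right side is eventually below a negative constant. This argument makes no use of the sliding surface and also covers $k\equiv0$.
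\end{remark}

\section{Examples}
Two examples show why Assumption \ref{a4} has to be stated.

Example 1: Let $n=2$, $m=d=1$, and
\[
f(x)=-x,\quad g=D=\begin{bmatrix}1\\0\end{bmatrix},\quad S=0,\quad \varepsilon_T\equiv1,\quad x_d\equiv0 .
\]
The plant is stabilizable, $f(0)=0$, and Assumptions \ref{a1} and \ref{a2} hold. Since $\varepsilon=(1-e^{-at})/a>0$ for $t>0$, keeping one window in the stack satisfies Assumption \ref{a3}. All the stated hypotheses of \cite[Theorem 3]{li} are thus met. However, $e_{x,2}(t)=e^{-t}x_2(0)$ for every input, and this never vanishes if $x_2(0)\ne0$. The theorem is therefore false without an actuation condition, even for a matched disturbance.

Example 2: The two-mass-spring model in \cite[Eqs.~(61)--(65)]{li} has $m=2$ and $n=4$. As printed, its first equation is $\dot x_1=x_2-w_2$, where the disturbance $w$ satisfies $\dot w_1=-\beta w_2$ and $\dot w_2=\beta w_1$ with $\beta\ne0$. Its reference satisfies $\dot x_{d,1}=x_{d,2}$, so
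\[
\dot e_{x,1}=e_{x,2}-w_2 .
\]
If $e_x$ vanishes on an interval, then so does $w_2$, and hence $w\equiv0$. For a nonzero disturbance, no controller achieves exact full-state tracking in that model.

\section{Conclusion}
The finite-time tracking theorem of \cite{li} was proved for the same observer, idealized replay law and controller, under the stated assumptions of that paper and the actuation condition implicit in its proof. One quadratic inequality makes the estimation error decay, with the filter transient included. One piecewise linear function then brings the tracking error to zero, for any continuous switching gain with a positive lower bound. Without the actuation condition the conclusion can fail for every controller.

\end{document}
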